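\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of step size adaptation for stochastic strongly convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Cheng's gap reduction theorem and of the rate $2G^2/(\lambda(n+3))$ of his first-order method, on any closed convex domain. Both follow from one observation: averaging preserves the nonnegativity of a shifted quadratic model, because the step size rule completes a square. No multipliers, telescoping sums or duality are needed.
\end{abstract}

\section{Problem Setting}

Let $\Gamma$ be a closed convex subset of a Euclidean or Hilbert space. We consider the problem:
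\begin{equation*}
	w^*=\arg\min_{\Gamma} f
\end{equation*}
where $f:\Gamma\to\mathbb{R}$ is $\lambda$-strongly convex and possibly nonsmooth, and we write $S(y)=f(y)-f(w^*)$. At the $i$-th query point $x_i\in\Gamma$, an oracle returns a number $\tilde f_i(x_i)$ and a vector $g_i$ such that:
\begin{equation}\label{oracle}
	\|g_i\|\le G, \qquad \mathbb{E}_i[g_i] \text{ is a subgradient of $f$ at $x_i$}
\end{equation}
where $\mathbb{E}_i$ denotes expectation given $x_i$ and all earlier calls. This includes the independent unbiased oracles of Cheng \cite{cheng}. Nothing is assumed about the numbers $\tilde f_i(x_i)$. Define:
\begin{equation*}
	K=\frac{G^2}{\lambda}, \qquad q_i(x)=\langle g_i,x-x_i\rangle+\frac{\lambda}{2}\|x-x_i\|^2 .
\end{equation*}
In this notation the subgradient inequality for a strongly convex function reads:
\begin{equation}\label{sc}
	\mathbb{E}_i[q_i(w^*)]\le -S(x_i).
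\end{equation}

Our aim is the main result of \cite{cheng}, which consists of its Theorem 1 and Corollary 1. They keep their numbers below. All minima are taken over $\Gamma$.

\section{Algorithm}

Cheng's method queries the minimizer of a running average $\tilde P_i$ of the models $\tilde p_i=\tilde f_i(x_i)+q_i$. Constants do not move a minimizer, so Algorithm 1 averages the $q_i$ instead and produces the same points. The parameter $u_i$ of \cite{cheng} equals $2\gamma_{i+1}$. Every $\gamma_i$ lies in $(0,1]$, and $\gamma_1=1$ erases the initial $Q_0$ and $y_0$.

\medskip
\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm 1} (Cheng \cite{cheng})\\
\rule{\linewidth}{0.3mm}
\begin{algorithmic}
\STATE Given $x_1\in\Gamma$, set $\gamma_1\gets1$, $y_0\gets x_1$, $Q_0\gets\frac{\lambda}{2}\|\cdot-x_1\|^2$
\FOR{$i=1,\ldots,n$}
	\STATE Call the oracle at $x_i=\arg\min Q_{i-1}$
	\STATE $Q_i\gets(1-\gamma_i)Q_{i-1}+\gamma_iq_i$
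	\STATE $y_i\gets(1-\gamma_i)y_{i-1}+\gamma_ix_i$
	\STATE $\gamma_{i+1}\gets\gamma_i-\gamma_i^2/2$
\ENDFOR
\STATE Return $y_n$
\end{algorithmic}
\rule{\linewidth}{0.5mm}

\section{Analysis}

The analysis rests on one deterministic lemma, in which $f$ does not appear. Its conclusion has the same form as its hypothesis, so it can be iterated as it stands.

\begin{lemma}\label{square}
Let $Q$ be $\frac{\lambda}{2}\|\cdot\|^2$ plus a continuous affine function, and let $z=\arg\min Q$. Let $q(x)=\langle g,x-z\rangle+\frac{\lambda}{2}\|x-z\|^2$ with $\|g\|\le G$. Then for every real $\gamma\le1$:
\begin{equation*}
	Q+\gamma K\ge0 \text{ on } \Gamma
	\quad\Longrightarrow\quad
	(1-\gamma)Q+\gamma q+\Big(\gamma-\frac{\gamma^2}{2}\Big)K\ge0 \text{ on } \Gamma .
\end{equation*}
\end{lemma}

\begin{proof}
Put $V=Q+\gamma K$, take $x\in\Gamma$ and let $d=x-z$. At the minimizer $z$, both the value of $V$ and its slope towards $x$ are nonnegative, so:
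\begin{equation}\label{growth}
	V(x)=V(z)+\langle\nabla V(z),d\rangle+\frac{\lambda}{2}\|d\|^2\ \ge\ \frac{\lambda}{2}\|d\|^2 .
\end{equation}
The function in the conclusion, evaluated at $x$, is:
\begin{equation}\label{key}
	(1-\gamma)V(x)+\gamma q(x)+\frac{\gamma^2G^2}{2\lambda}
	\ \ge\ \frac{\lambda}{2}\|d\|^2+\gamma\langle g,d\rangle+\frac{\gamma^2\|g\|^2}{2\lambda}
	\ =\ \frac{\lambda}{2}\Big\|d+\frac{\gamma}{\lambda}g\Big\|^2
\end{equation}
and a square is nonnegative.
\end{proof}

Cheng's theorem is the case in which the hypothesis is tight at $z$.

\begin{theorem}\label{main}
Suppose the oracle has been called at arbitrary $x_1,\ldots,x_n\in\Gamma$. For probability vectors $A=(\alpha_i)$ and $B=(\beta_i)$, define:
\begin{equation*}
	\tilde P_n=\sum_{i=1}^n\beta_i\tilde p_i, \qquad
	\hat U_n=\sum_{i=1}^n\alpha_i\tilde f_i(x_i)-\min\tilde P_n .
\end{equation*}
Call the oracle at $x_{n+1}=\arg\min\tilde P_n$ and set $\gamma=\lambda\hat U_n/G^2$. Define $\hat U_{n+1}$ in the same way from the weights $((1-\gamma)A,\gamma)$ and $((1-\gamma)B,\gamma)$. Whenever these are probability vectors, and more generally whenever $\gamma\le1$:
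\begin{equation}\label{gap}
	\hat U_{n+1}\le\hat U_n-\frac{\lambda}{2G^2}\hat U_n^2 .
\end{equation}
\end{theorem}

\begin{proof}
The function $Q=\tilde P_n-\sum_i\alpha_i\tilde f_i(x_i)$ has minimum $-\hat U_n=-\gamma K$, attained at $x_{n+1}$. The update turns it into $(1-\gamma)Q+\gamma q_{n+1}$, because the new function value cancels. Lemma \ref{square} gives $\hat U_{n+1}\le(\gamma-\gamma^2/2)K$, which is \eqref{gap}.
\end{proof}

The weight in Theorem \ref{main} is random, whereas Algorithm 1 fixes its weights in advance. Lemma \ref{square} allows slack in its hypothesis, so it covers the algorithm too.

\begin{corollary}\label{rate}
For every $n\ge1$, the output of Algorithm 1 satisfies:
\begin{equation*}
	\mathbb{E}[f(y_n)]-\min f\ \le\ \gamma_{n+1}K\ \le\ \frac{2G^2}{\lambda(n+3)} .
\end{equation*}
\end{corollary}

\begin{proof}
Clearly $Q_0+\gamma_1K\ge0$, so $n$ applications of Lemma \ref{square} give:
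\begin{equation}\label{inv}
	Q_n+\gamma_{n+1}K\ge0 \quad\text{on } \Gamma .
\end{equation}
By construction $Q_n=\sum_i\alpha_iq_i$ and $y_n=\sum_i\alpha_ix_i$ for one deterministic probability vector $(\alpha_i)$. Convexity, \eqref{sc} and \eqref{inv} give in turn:
\begin{equation}\label{chain}
	\mathbb{E}[S(y_n)]\ \le\ \sum_{i=1}^n\alpha_i\mathbb{E}[S(x_i)]\ \le\ -\mathbb{E}[Q_n(w^*)]\ \le\ \gamma_{n+1}K .
\end{equation}
Finally $1/\gamma_2=2$ and $1/\gamma_{i+1}-1/\gamma_i=1/(2-\gamma_i)\ge1/2$, so $1/\gamma_{n+1}\ge(n+3)/2$.
\end{proof}

This completes the proof of the main result. Its ingredients are classical. Induction on a lower bound for a running quadratic comes from Nesterov's estimate sequences and dual averaging \cite{nesterov04,nesterov09}; see also \cite{dfr}. The algebra in \eqref{key} is a pointwise form of the one-step estimate in \cite{cheng}, and the bound on $1/\gamma_n$ is taken from there. What we add is the reduction of both statements to the sign condition of Lemma \ref{square}. It replaces the three lemmas of \cite{cheng}, including the convexity argument in function space, and the optimization over weights. Later analyses of model averaging \cite{ito,tao,grimmer} treat general weights. Their bounds are ratios of weighted sums, which must still be evaluated for a given schedule.

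The shortest earlier proof of a comparable rate that we know is that of Lacoste-Julien, Schmidt and Bach \cite{lsb}, which gives $2G^2/(\lambda(n+1))$ for projected SGD. Like ours, it uses one fact about constrained minimizers, one square, strong convexity and Jensen's inequality. It must also solve a distance recursion for the function value, multiply by a factor matched to the step size, and telescope and normalize the sum. These three steps are absent here, since the error bound in \eqref{chain} is just $K$ times the next step size. That proof is already short, so the saving in length is modest. However, it does not give Theorem \ref{main} or cover Algorithm 1, which differs from projected SGD when constraints are active. Our argument covers both methods (Section \ref{discussion}).

\section{High Probability Bound}

Inequality \eqref{inv} holds on every sample path, so it also controls the tail. We do not reprove the three tail bounds of \cite{cheng}, whose deviations have order $n^{-1/2}$ at fixed confidence. Instead we give one of order $n^{-1}$, the order obtained for projected SGD in \cite{hlr}. Bounding the noise by the suboptimality is an idea from \cite{kt}, and absorbing it inside an exponential moment is in the spirit of \cite{liu}.

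\begin{corollary}
For every $n\ge1$ and $t\ge0$, the output of Algorithm 1 satisfies:
\begin{equation*}
	\Pr\left(S(y_n)\ge t+\frac{4G^2}{\lambda(n+3)}\right)\le\exp\left\{-\frac{\lambda(n+1)t}{8G^2}\right\}.
\end{equation*}
\end{corollary}

\begin{proof}
Hoeffding's lemma \cite{hoeffding} states that $\mathbb{E}[e^{sX}]\le e^{s\mathbb{E}[X]+s^2\ell^2/8}$ for all real $s$ if $X$ lies in an interval of length $\ell$. Given the past, $q_i(w^*)$ lies in an interval of length $\ell=2G\|x_i-w^*\|$. Strong convexity gives $S(x_i)\ge\frac{\lambda}{2}\|x_i-w^*\|^2$, so $\ell^2/8\le KS(x_i)$. Together with \eqref{sc}, this yields:
\begin{equation}\label{mgf}
	\mathbb{E}_i\exp\left\{s\left(q_i(w^*)+\tfrac12S(x_i)\right)\right\}\le1 \qquad\text{for } 0\le s\le\frac{1}{2K}.
\end{equation}
From $\gamma_{i+1}\ge\gamma_i/2$ we get $(1-\gamma_{i+1})\gamma_i\le\gamma_{i+1}$. By induction, the weights in \eqref{chain} therefore satisfy $\alpha_i\le\gamma_n\le2/(n+1)$. Put $\theta=(n+1)/(4K)$ and apply \eqref{mgf} with $s=\theta\alpha_i$ for $i=n,\ldots,1$. Then use \eqref{inv} and convexity:
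\begin{equation*}
	1\ \ge\ \mathbb{E}\exp\Big\{\theta Q_n(w^*)+\frac{\theta}{2}\sum_{i=1}^n\alpha_iS(x_i)\Big\}
	\ \ge\ \mathbb{E}\exp\Big\{\frac{\theta}{2}\Big(S(y_n)-\frac{4K}{n+3}\Big)\Big\}.
\end{equation*}
Markov's inequality finishes the proof.
\end{proof}

\section{Discussion}\label{discussion}

The shorter proof loses nothing from the main result of \cite{cheng}. The proof of Corollary 1 there ends with two extra terms, and we can keep both in expectation. In \eqref{chain}, apply Jensen's inequality to $f-\frac{\lambda}{2}\|\cdot-y_n\|^2$, and use \eqref{inv} at the minimizer of $Q_n$. Since $\tilde P_n-Q_n$ is constant, this gives:
\begin{equation*}
	\mathbb{E}\Big[S(y_n)+\frac{\lambda}{2}\sum_{i=1}^n\alpha_i\|x_i-y_n\|^2+\tilde P_n(w^*)-\min\tilde P_n\Big]\le-\mathbb{E}[\min Q_n]\le\frac{2G^2}{\lambda(n+3)} .
\end{equation*}

The condition $\gamma\le1$ in Theorem \ref{main} is implicit in \cite{cheng}, where the gap is defined only for nonnegative weights. It is automatic when $A=B$, because $q_i\ge-K/2$ then forces $\gamma\le1/2$. It is unnecessary when $\nabla\tilde P_n(x_{n+1})=0$, because \eqref{growth} is then an equality.

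In general the condition cannot be dropped. Take $\Gamma=[0,1]$, $\lambda=G=1$ and $\tilde f_i(x)=x^2/2+s_i(x-x^2/2)+r_i$, with independent uniform signs $s_i,r_i$. Let $x_1=x_2=0$, $A=(1,0)$ and $B=(0,1)$. On the event $r_1=s_2=1$, $r_2=s_3=-1$ we have $\hat U_2=\gamma=2$ and $x_3=0$. Then $\hat U_3=-\min(2-3x+x^2/2)=1/2$, while the right side of \eqref{gap} is $0$.

The argument also reaches the setting of \cite{lsb}, which differs from ours in two respects. First, the iterates there are $x_{i+1}=\Pi_\Gamma(x_i-\gamma_ig_i/\lambda)$, where $\Pi_\Gamma$ is the projection onto $\Gamma$. Keep our $\gamma_i$, $Q_i$ and $y_i$. Projection does not increase the distance to $x\in\Gamma$, so the square in \eqref{key} is at least $\frac{\lambda}{2}\|x-x_{i+1}\|^2$. This is the lower bound \eqref{growth} needed at the next step, so \eqref{inv} and Corollary \ref{rate} hold for these iterates as well.

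Second, only $\mathbb{E}\|g_i\|^2\le G^2$ is assumed there. For either method, let $c_0=0$ and $c_i=(1-\gamma_i)c_{i-1}+\gamma_i^2\|g_i\|^2/(2\lambda)$. Using \eqref{key} with $V=Q_{i-1}+c_{i-1}$, and with $\|g_i\|$ in place of $G$, shows inductively that $Q_i+c_i\ge0$ on $\Gamma$. The step size rule gives $\mathbb{E}[c_i]\le\gamma_{i+1}K$, so \eqref{chain} is unchanged.

We make no claim that the constant $2$ is optimal. For exact subgradients, Zhu, Zhang and Xia \cite{zzx} obtain the asymptotic constant $\pi^2/8$ with different steps and output weights, by exploiting the quadratic term in Jensen's inequality. We do not know whether that constant has a proof as short as Lemma \ref{square}.

\begin{thebibliography}{99}

\bibitem{cheng} P. Cheng. Step size adaptation in first-order method for stochastic strongly convex programming. arXiv:1110.3001, 2011.

\bibitem{dfr} D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. \emph{SIAM Journal on Optimization}, 28:251--271, 2018.

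\bibitem{grimmer} B. Grimmer and D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.

\bibitem{hlr} N. J. A. Harvey, C. Liaw and S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{ito} M. Ito. New results on subgradient methods for strongly convex optimization problems with a unified analysis. arXiv:1504.03534, 2015.

\bibitem{kt} S. M. Kakade and A. Tewari. On the generalization ability of online strongly convex programming algorithms. In \emph{NIPS}, 2008.

\bibitem{lsb} S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

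\bibitem{liu} Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen. High probability convergence of stochastic gradient methods. In \emph{ICML}, 2023.

\bibitem{nesterov04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{nesterov09} Y. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming}, 120:221--259, 2009.

\bibitem{tao} W. Tao, W. Li, Z. Pan and Q. Tao. Gradient descent averaging and primal-dual averaging for strongly convex optimization. arXiv:2012.14558.

\bibitem{zzx} Z. Zhu, Y. Zhang and Y. Xia. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.

\end{thebibliography}

\end{document}
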